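# Tight bounds on the size of convex representations of recourse for the probabilistic TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact algorithms for the probabilistic traveling salesman problem (PTSP) rely on convex underestimators of the expected recourse function. We determine how large such an underestimator must be to achieve a prescribed strength. Consider $n$ independent customers with presence probabilities $0<p_v\le 1-n^{-2}$, and let $L=-\sum_v\ln(1-p_v)$. Suppose that $n\le\rho\le2^n$ and that $L/\ln\rho$ exceeds an absolute constant. For worst-case non-negative costs, the smallest linear or semidefinite formulation that approximates the convex envelope of the recourse function within a factor $\rho$ has size $(L/\ln\rho)^{\Theta(n)}$. The lower bound holds even if the formulation is designed for that one instance. The same size is necessary and sufficient for cost-independent relaxations with integrality gap $\rho$. In particular, for probabilities in a fixed closed subinterval of $(0,1)$, size $n^{\Omega(n)}$ is needed even for $\rho=\exp(n^{0.99})$, whereas the deterministic TSP has an exact formulation of size $O(n^22^n)$. For such probabilities and metric costs, size $n^{\Omega(n)}$ is needed at some relative accuracy $2^{-O(n)}$, and size $n^{o(n)}$ suffices at accuracy $2^{-o(n)}$. No complexity hypothesis is used.

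**Keywords:** Probabilistic traveling salesman problem; convex recourse representation; convex envelope; extended formulation; positive semidefinite rank

## 1 Introduction

The traveling salesman problem (TSP) asks for a cheapest tour through $n$ customers. In many services, the customers who need a visit change from day to day, but the operator wants to keep one visiting order. The probabilistic TSP (PTSP) of Jaillet (1985, 1988) models this situation. One chooses an a priori tour, skips the customers who turn out to be absent, and minimizes the expected cost. This expectation is the *expected recourse function*.

Exact methods replace the recourse function by a convex underestimator, and they branch when its bound is too weak. For the TSP, a single-exponential formulation makes branching unnecessary: the recursion of Held and Karp (1962) gives an exact linear program (LP) with $O(n^22^n)$ inequalities. We ask whether the PTSP has a comparable formulation, at least approximately, if auxiliary variables and semidefinite constraints are allowed. For general non-negative costs it does not, and we find the trade-off between size and strength.

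### 1.1 Review of existing representations and lower bounds

Laporte et al. (1994) and Wissink (2023) underestimate the recourse function with integer L-shaped cuts. Wang, Chen, and Ljubić (2026) write it as a cost-weighted sum of *expected traversal counts* (ETCs), and express each ETC as a maximum of affine functions. Their formulation has $O(n^22^n)$ inequalities, is exact at tours, and solves much larger instances than its predecessors. They evaluate its strength at fractional points by computation. Their work motivates our question of how strong any such representation can be.

The size of a formulation is governed by factorizations of slack matrices (Yannakakis 1991, Gouveia et al. 2013, Fiorini et al. 2015). Rothvoss (2017) proved that LP formulations of the TSP need size $2^{\Omega(n)}$. Aurora and Tiwary (2020) proved bounds of that order for relaxations of the quadratic assignment polytope. Lee et al. (2015) obtained superpolynomial semidefinite bounds for the TSP. Exponential semidefinite bounds for combinatorial problems appear in two recent preprints (Kothari and Lin 2026, arXiv:2612.35578). However, no bound inherited from the TSP on $O(n)$ vertices can exceed $2^{O(n)}$, so a different reduction is needed to measure the effect of recourse.

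We borrow several ideas. Parity systems composed with two-party functions were used for LP lower bounds by Göös et al. (2018), and our moment functional is that of Grigoriev (2001). Kothari and Lin (2026) factorize an averaged matrix and bound the high-degree Fourier part of its factors. Section 3 follows that strategy. We give a complete proof because we need the dependence on the alphabet size, and we claim no priority for the technique. Fixing how often each letter occurs, in order to pass from labelings to permutations, is a device of Cygan et al. (2017). Our separation systems are a circular list version of channel assignment, studied for example by Socała (2016).

### 1.2 Contributions and outline

We assume independent customers with $0<p_v\le1-n^{-2}$, and put $L=-\sum_v\ln(1-p_v)$.

- **Lower bound.** Let $1\le\rho\le2^n$, and suppose that $T=L/\ln(n\rho)$ exceeds an absolute constant. For *every* such distribution, there are non-negative costs for which approximating the convex envelope of the recourse function within a factor $\rho$ needs semidefinite size $T^{\Omega(n)}$. The same bound holds for cost-independent relaxations with gap $\rho$ over non-negative costs (Theorem 7).

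- **Matching upper bound.** For $\rho>1$, LPs of size $n^{O(1)}(2+4L/\ln\rho)^n$ suffice for both purposes (Theorem 8). If the probabilities lie in a fixed closed subinterval of $(0,1)$, the optimal size is therefore $(n/\ln(n\rho))^{\Theta(n)}$, from $\rho=1$ up to an exponentially large $\rho$ (Corollary 9).

- **Metric costs.** For probabilities in such an interval, the bound $n^{\Omega(n)}$ persists for costs in $[1,2]$ at an exponentially small relative accuracy. For metric costs, any subexponential accuracy can be reached with size $n^{o(n)}$ (Theorem 10).

Section 2 gives the definitions. Section 3 constructs a matrix of large positive semidefinite rank, and Section 4 encodes it in the recourse function. Section 5 proves the main theorems, and Section 6 concludes.

## 2 Problem formulation

### 2.1 Problem definition

Let $V$ be a set of $n\ge3$ customers, $E$ the set of their unordered pairs, and $c\in\mathbb R_+^E$ the costs. Customer $v$ is present with probability $p_v\in(0,1-n^{-2}]$, independently of the others. Let $\mathcal T\subset\{0,1\}^E$ be the set of incidence vectors of tours.

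A tour $x$ contains two paths between $u$ and $v$. If their sets of interior customers are $V_1$ and $V_2$, then the ETC of $\{u,v\}$ and the expected recourse function are

$$
\theta_{uv}(x)=p_up_v\Big(\prod_{k\in V_1}(1-p_k)+\prod_{k\in V_2}(1-p_k)\Big),\qquad \phi_c(x)=c^\top\theta(x). \tag{1}
$$

We write $\mathrm{OPT}(c)=\min_{x\in\mathcal T}\phi_c(x)$.

Put $\lambda_v=-\ln(1-p_v)\le2\ln n$, so that $L=\sum_v\lambda_v$. Represent each customer $v$ by an arc of length $\lambda_v$, and lay these arcs in tour order around a circle of circumference $L$. If the midpoints of $u$ and $v$ are at circular distance $d\le L/2$, then

$$
\theta_{uv}(x)=w_uw_v\big(e^{-d}+e^{-(L-d)}\big),\qquad w_v:=p_ve^{\lambda_v/2}. \tag{2}
$$

### 2.2 Convex representations and their size

A convex set has *size* at most $s$ if it is a linear image of a set defined by linear equations and one $s\times s$ linear matrix inequality. Any number of auxiliary variables and arbitrary real coefficients are allowed. An LP with $s$ inequalities is the diagonal case.

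Let $\check\phi_c$ be the *convex envelope* of $\phi_c$, that is, the largest convex function on $\operatorname{conv}\mathcal T$ that is at most $\phi_c$ on $\mathcal T$.

**Definition 1.** Let $\rho\ge1$.

(a) A *$\rho$-relaxation* is a convex set $\mathcal K\subseteq\mathbb R^E$ that contains $\theta(x)$ for all $x\in\mathcal T$ and satisfies $\inf_{\theta\in\mathcal K}c^\top\theta\ge\mathrm{OPT}(c)/\rho$ for all $c\ge0$.

(b) For a fixed $c$, a *$\rho$-convexification* of $\phi_c$ is a convex function $g$ on $\operatorname{conv}\mathcal T$ with $\check\phi_c/\rho\le g\le\check\phi_c$. Its size is the size of its epigraph.

Part (a) covers formulations in which costs occur only in the objective, such as the LP relaxation of (E-MILP) in Wang et al. (2026). Part (b) also allows cost-dependent cuts. It measures strength pointwise, since the minimum of one fixed objective is always captured by a single inequality. Restricting the domain to $\operatorname{conv}\mathcal T$ adds only $O(n^22^n)$ to the size.

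The *positive semidefinite rank* $\operatorname{rk}_{\rm psd}N$ of a non-negative matrix $N$ is the least $r$ such that $N_{ij}=\operatorname{tr}(P_iQ_j)$ for some $r\times r$ matrices $P_i,Q_j\succeq0$. By taking direct sums, it is subadditive over any partition of the columns. We use the following standard consequence of semidefinite duality (Gouveia et al. 2013, Fiorini et al. 2015).

**Lemma 2.** *Let a convex set of size $s$ contain the points $z_j$, and let the affine functions $\ell_i$ be non-negative on it. Then $\operatorname{rk}_{\rm psd}(\ell_i(z_j))_{ij}\le s+1$.*

## 3 A matrix of large positive semidefinite rank

Let $b\ge1$ and $\kappa=2^{b/2}$. For $X\in(\mathbb F_2^b)^m$ and $Y\in(\mathbb F_2^b\setminus\{0\})^m$, define $\omega(X,Y)\in\{\pm1\}^m$ by $\omega_e=(-1)^{\langle X_e,Y_e\rangle}$. Write $\omega^I=\prod_{e\in I}\omega_e$. In this section, expectations are uniform and $\|\cdot\|$ is the Frobenius norm.

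### 3.1 Factorizing conditional averages

**Lemma 3.** *Let $Q(X)\succeq0$ be $r\times r$ matrices. There are matrices $G_Y\succeq0$, with $r\times r$ blocks $G_Y[I,J]$ indexed by $I,J\subseteq\{1,\dots,m\}$, such that for all $Y$ and $\omega$,*

$$
\mathbb E_X\big[Q(X)\mid\omega(X,Y)=\omega\big]=\sum_{I,J}\kappa^{-(|I|+|J|)/2}\,\omega^{I\triangle J}\,G_Y[I,J], \tag{3}
$$

*and $\mathbb E_Y\|G_Y\|^2\le2^m\,\mathbb E_X\|Q(X)\|^2$.*

*Proof.* We first recall a known inequality: for $A,C\succeq0$,

$$
\|(A-C)^2\|\le\|A^2-C^2\|. \tag{4}
$$

Indeed, if $v$ is a unit eigenvector of $A-C$ with eigenvalue $\mu$, then $|v^\top(A^2-C^2)v|=|\mu|\,v^\top(A+C)v\ge\mu^2$. Squaring and summing over an orthonormal eigenbasis gives (4).

Let $m=1$ and $\hat Q(Y)=\mathbb E_X(-1)^{\langle X,Y\rangle}Q(X)$. The two conditional averages are $Q_\pm=\hat Q(0)\pm\hat Q(Y)\succeq0$. Define

$$
R_0=\tfrac12\big(Q_+^{1/2}+Q_-^{1/2}\big),\quad R_1=\tfrac12\big(Q_+^{1/2}-Q_-^{1/2}\big),\quad R=\big[R_0\ \ \sqrt\kappa R_1\big],\quad G_Y=R^\top R.
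$$

The right-hand side of (3) equals $(R_0+\omega R_1)^2=Q_\omega$, as required. Since $R_0^2+R_1^2=\hat Q(0)$, inequality (4) gives

$$
\|G_Y\|=\|RR^\top\|=\|\hat Q(0)+(\kappa-1)R_1^2\|\le\|\hat Q(0)\|+\tfrac{\kappa-1}{2}\|\hat Q(Y)\|.
$$

Using $(\kappa-1)^2\le2^b-1$ and Parseval's identity, we obtain

$$
\mathbb E_Y\|G_Y\|^2\le2\|\hat Q(0)\|^2+\tfrac12\sum_{Y\ne0}\|\hat Q(Y)\|^2\le2\,\mathbb E_X\|Q(X)\|^2.
$$

For $m>1$, apply this construction to the first coordinate, separately for each $(X_2,\dots,X_m)$. This gives $2r\times2r$ matrices $G_{Y_1}(X_2,\dots,X_m)\succeq0$. For each $Y_1$, apply the induction hypothesis to these matrices. The identity for the first coordinate is linear in $G_{Y_1}$, so it survives averaging over the other coordinates. This proves (3), and the factors $2$ and $2^{m-1}$ multiply. □

### 3.2 The rank bound

There is a constant $\gamma_0>0$ such that, for every large even $M$, some cubic graph $H$ on $M$ vertices satisfies $|\delta(U)|\ge\gamma_0|U|$ whenever $|U|\le M/2$ (Bollobás 1988). Here $\delta(U)$ is the set of edges leaving $U$.

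Index the coordinates of $X$ and $Y$ by the $m=3M/2$ edges of $H$. Fix signs $\chi_h$, for $h\in V(H)$, with product $-1$. Vertex $h$ is *violated* by $\omega$ if $\omega^{\delta(h)}\ne\chi_h$. Some vertex is always violated, because $\prod_h\omega^{\delta(h)}=1$. Let $\operatorname{viol}(X,Y)$ count the vertices violated by $\omega(X,Y)$, and define

$$
N_\eta(Y,X)=\operatorname{viol}(X,Y)-\eta,\qquad0<\eta\le1.
$$

**Proposition 4.** *With $\gamma=\gamma_0/40$, we have $\operatorname{rk}_{\rm psd}N_\eta\ge\eta\,2^{\gamma bM-3M}$.*

*Proof.* Write $\chi(U)=\prod_{h\in U}\chi_h$. Define a linear functional $\mathcal L$ on functions of $\omega$ as follows. Set $\mathcal L(\omega^I)=\chi(U)$ if $I=\delta(U)$ with $|U|<M/2$, and $\mathcal L(\omega^I)=0$ otherwise. This is well defined because $H$ is connected. The function

$$
f(\omega)=\sum_h\tfrac12\big(1-\chi_h\omega^{\delta(h)}\big)-\eta
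$$

satisfies $N_\eta(Y,X)=f(\omega(X,Y))$ and $\mathcal L(f)=-\eta$.

Call $I$ *small* if $|I|\le\gamma_0M/10$. Call two small sets equivalent if their symmetric difference is a cut. In a class with representative $I_0$, expansion lets us write $I\triangle I_0=\delta(U_I)$ with $|U_I|\le M/5$. Thus $\mathcal L(\omega^{I\triangle J})=\chi(U_I)\chi(U_J)$ within a class, and it is zero between classes. Hence the matrix $(\mathcal L(\omega^{I\triangle J}))$, restricted to small sets, is positive semidefinite.

Take a factorization $N_\eta(Y,X)=\operatorname{tr}(P_YQ(X))$ of minimum order $r$. We rescale it in the manner of Briët et al. (2015). By minimality, the convex hull of the matrices $Q(X)$ contains a nonsingular matrix. Choose one of maximum determinant, and change basis so that it is the identity. First-order optimality gives $\operatorname{tr}Q(X)\le r$. Moreover, $\operatorname{tr}P_Y$ is now an average of entries of $N_\eta$. Therefore $\|Q(X)\|\le r$ and $\|P_Y\|\le M$.

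By Lemma 3, some $Y$ has $\|G_Y\|\le2^{m/2}r$, and

$$
-\eta=\mathcal L(f)=\sum_{I,J}\kappa^{-(|I|+|J|)/2}\,\mathcal L(\omega^{I\triangle J})\,\operatorname{tr}(P_YG_Y[I,J]).
$$

The matrix $(\operatorname{tr}(P_YG_Y[I,J]))_{I,J}$ is positive semidefinite. So the terms with both $I$ and $J$ small have a non-negative sum. In every other term, the power of $\kappa$ is at most $2^{-\gamma bM}$. Applying the Cauchy–Schwarz inequality over the $4^m$ blocks gives

$$
\eta\le2^{-\gamma bM}M\,2^m\|G_Y\|\le2^{-\gamma bM}M\,2^{9M/4}r\le2^{-\gamma bM+3M}r.\qquad\square
$$

## 4 Encoding the matrix in the recourse function

Our aim is to store the $\Theta(bM)$ bits of $X$ in a tour on $O(M)$ customers. Throughout this section, $1\le\rho\le2^n$, and $T=L/\ln(n\rho)$ exceeds a large absolute constant. Since $T\le2n$, the number $n$ is also large.

Let $b$ be the largest integer with $2^{6b}\le\min\{T/2048,\,n^{1/3}\}$, and set

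$$
W=2^{3b},\quad B=W^2,\quad S=8B,\quad t=\Big\lfloor\frac n{2048B^2}\Big\rfloor,\quad M=\frac{tB^2}8,\quad\Lambda=\frac LS,\quad\Gamma=e^{\Lambda/16}.
$$

Maximality of $b$ gives $\Lambda=O(\ln(n\rho)+L/n^{1/3})$. Hence, with absolute constants,

$$
b=\Omega(\log T),\qquad M=\Theta(n),\qquad256\ln(n\rho)\le\Lambda=O(n),\qquad\Gamma\ge(n\rho)^{16}. \tag{5}
$$

### 4.1 From separation systems to tours

Divide all lengths in Section 2.1 by $\Lambda$, so that the circle has circumference $S$. Every customer then has length at most $1/32$. At least $n/2$ customers have length at most $2S/n$, and we call these *short*. If $d(u,v)$ is the rescaled distance between midpoints, then (2) gives

$$
w_uw_ve^{-\Lambda d(u,v)}\le\theta_{uv}(x)\le2w_uw_ve^{-\Lambda d(u,v)}. \tag{6}
$$

The integer points $\mathbb Z_S$ of the circle are called *sites*, and their circular distance is written $|i-j|_S$.

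A *separation system* consists of at most $n/2-S$ *items*, a list $A_u$ of even sites for each item $u$, and positive integer *demands* $D_{uv}$ for some pairs of items. A *solution* chooses sites $\sigma(u)\in A_u$ with $|\sigma(u)-\sigma(v)|_S\ge D_{uv}$ for every demand.

To turn a system into costs, add a *marker* $f_j$ for each site $j$, with $\sigma(f_j)=j$. Impose the demand $|i-j|_S$ between distinct markers $f_i,f_j$. Impose the demand $1$ between $u$ and $f_j$ whenever $j\notin A_u$. Identify the items and markers with distinct short customers, and call all other customers *fillers*. Set

$$
c_{uv}=\frac{e^{\Lambda(D_{uv}-1/16)}}{w_uw_v}\ \text{ for pairs with a demand},\qquad c_{uv}=0\ \text{ otherwise}. \tag{7}
$$

**Lemma 5.** *(a) Let $\sigma$ be a solution with fewer than $4tB$ items per site. There is a tour in which the items of each site are consecutive, in any prescribed order, and $d(u,v)\ge|\sigma(u)-\sigma(v)|_S-1/16$ for all items and markers. In this tour, $c_{uv}\theta_{uv}\le2$ for every pair, so its cost is at most $n^2$.*

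*(b) If a tour $x$ has $\phi_c(x)\le\Gamma$, then the system has a solution in which items adjacent in $x$ share a site.*

*Proof.* (a) The items and marker of one site have total length at most $4tB\cdot2S/n\le1/32$. For $j=0,\dots,S-1$, append those of site $j$, and then append fillers until the total length reaches $j+1$. The fillers cannot run out early, since the total length of all customers would then be less than $S$. The block of site $j$ starts in $[j,j+1/32]$, so it lies in $[j,j+1/16]$. This gives the distance bound, and (6)–(7) give the cost bound.

(b) By (6)–(7), every pair with a demand satisfies

$$
d(u,v)\ge D_{uv}-\tfrac18. \tag{8}
$$

The three distances among any three points of the circle sum to at most $S$. Applying this to $f_i,f_j,f_{i+S/2}$ and using (8) shows that $d(f_i,f_j)$ is within $1/4$ of $|i-j|_S$.

Rotate the circle so that $f_0$ is at $0$. Then each $f_j$ is within $1/4$ of $j$ or of $-j$. Reflect the circle if necessary so that $f_{S/4}$ is within $1/4$ of $S/4$. Unless $j=-j$ in $\mathbb Z_S$, the distances from $S/4$ to $j$ and to $-j$ differ by at least $2$. The estimate for $d(f_j,f_{S/4})$ therefore places every $f_j$ within $1/4$ of $j$.

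It follows that item $u$ is at distance at least $5/8$ from each site outside $A_u$, including all odd sites. So $u$ is within $3/8$ of an even site $\sigma(u)$, and this site belongs to $A_u$. By (8), $|\sigma(u)-\sigma(v)|_S\ge D_{uv}-7/8$, and integrality shows that $\sigma$ is a solution. The sites of adjacent items are at distance at most $1/32+3/4<1$, so they coincide. □

### 4.2 From edge labels to separation systems

We first lay out the graph $H$ on $M$ vertices in an array. A *cell* is a triple $z=(i,j,k)$ with $0\le i,j<B$ and $1\le k\le t$. Its *row* is $i$ and its *column* is $j$.

Assign $tB/8$ vertices of $H$ to each column, and give each vertex $h$ its own *home cell* $z_h$ in that column. Then process the edges $hh'$ whose ends lie in different columns. For each one, choose a pair $(i,k)$ that is unused in both columns, and give the two resulting cells to $h$ and $h'$, respectively. Such a pair exists: each vertex receives at most four cells, so fewer than $tB/2$ of the $tB$ cells of either column are already used.

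A *labeling* assigns to each cell one of the $W$ *letters* in $(\mathbb F_2^b)^3$. In a cell of $h$, the letter is read as values $X_e$ for the three edges at $h$.

Call $(z,a,z',a')$ a *conflict* if $z,z'$ are used cells in a common row or column, and the letters $a$ at $z$ and $a'$ at $z'$ disagree about some $X_e$. We also call $(z,a,z,a')$ a conflict for every cell $z$ and all $a\ne a'$. A labeling in which no conflict occurs defines a consistent vector $X$. Conversely, each $X$ defines such a labeling, with the zero letter in unused cells.

We now partition the cells into *groups* in two ways:

- In layer 0, two cells are in the same group if they agree on $(j-i,\ k,\ \lfloor i/W\rfloor)$.
- In layer 1, two cells are in the same group if they agree on $(j-i,\ k,\ i\bmod W)$.

Let $\mathcal G_0(z)$ and $\mathcal G_1(z)$ be the groups containing $z$. A group has at most one cell in any row or column. The rows of a layer-0 group lie among $W$ consecutive integers, while the rows of a layer-1 group are congruent modulo $W$. The same holds for columns. Hence

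$$
\text{groups of different layers share at most one row and at most one column.} \tag{9}
$$

The *profile* of a labeling records the multiset of letters in each group. There are at most $4tBW$ groups, so the number of profiles is at most

$$
\prod_{\mathcal G}2^{|\mathcal G|+W}\le2^{6tB^2}=2^{48M}. \tag{10}
$$

Fix a profile $\mu$. Give each group $\mathcal G$ exactly $|\mathcal G|$ *tokens*, carrying the letters prescribed by $\mu$. The separation system $\Sigma_\mu$ has the following items.

- Each token $\tau$ has a row item $u_\tau$, whose list consists of the sites $2i$ for the rows $i$ of its group.
- Each token $\tau$ has a column item $v_\tau$, whose list consists of the sites $2B+2j$ for the columns $j$ of its group.
- Each vertex $h$ of $H$ has an item $o_h$ with list $\{2i\}$, where $i$ is the row of $z_h$.

There are $4tB^2+M\le n/2-S$ items. The demands are as follows.

(D1) Distinct tokens of one group have demand $1$ between their row items, and demand $1$ between their column items.

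(D2) If the cells in the group of $\tau$ have $j-i=\Delta$, then $u_\tau,v_\tau$ have demand $2B+2\Delta$.

(D3) For each conflict $(z,a,z',a')$, consider all tokens $\tau$ of $\mathcal G_0(z)$ with letter $a$ and $\tau'$ of $\mathcal G_1(z')$ with letter $a'$. Impose demand $1$ on $u_\tau,u_{\tau'}$ if $z,z'$ share a row, and on $v_\tau,v_{\tau'}$ otherwise.

We say that $\tau$ *occupies* the cell $(i,j,k)$ of its group if $\sigma(u_\tau)=2i$ and $\sigma(v_\tau)=2B+2j$.

**Lemma 6.** *(a) In every solution of $\Sigma_\mu$, the tokens of each group occupy its cells bijectively. The two layers induce the same labeling, and no conflict occurs in it.*

*(b) If the labeling of $X$ has profile $\mu$, then it is induced by a solution with at most $3tB$ items per site.*

*Proof.* (a) By (D1), the tokens of a group use each of its rows once and each of its columns once. So their differences $j-i$ have average $\Delta$. By (D2), each difference is at least $\Delta$. All differences therefore equal $\Delta$, which proves the first claim.

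By (D3), no conflict $(z,a,z',a')$ has $a$ at $z$ in layer 0 and $a'$ at $z'$ in layer 1. The conflicts with $z=z'$ show that the two layers agree. Their common labeling thus has no conflict.

(b) In each group, match tokens to cells with the same letter. The lists, (D1), and (D2) are satisfied. Suppose that a demand (D3) fails. Then $\tau$ and $\tau'$ use the same row or column, as appropriate. By (9), they occupy $z$ and $z'$, so the conflict occurs in the labeling of $X$. This is impossible. Finally, a site receives at most $2tB$ token items and at most $tB$ items $o_h$. □

## 5 The size of convex representations

### 5.1 The lower bound

**Theorem 7.** *There are absolute constants $\alpha>0$ and $T_0$ with the following property. Let the customers be independent, with $0<p_v\le1-n^{-2}$. Let $1\le\rho\le2^n$ and $T=L/\ln(n\rho)\ge T_0$.*

*(a) Every $\rho$-relaxation has size at least $T^{\alpha n}$.*

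*(b) There is a cost vector $c\ge0$ such that every $\rho$-convexification of $\phi_c$ has size at least $T^{\alpha n}$.*

*Proof.* Fix a profile $\mu$. Let $c^\mu$ be the costs (7) of $\Sigma_\mu$, and let $N_\eta^\mu$ consist of the columns $X$ of $N_\eta$ with profile $\mu$.

For each such $X$, Lemmas 6(b) and 5(a) give a tour $x^X$ of cost at most $n^2$. We order the items within sites so that each $o_h$ is adjacent to the row item of the layer-0 token occupying $z_h$.

Given $Y$, call a token of $\mathcal G_0(z_h)$ *bad for $h$* if its letter, placed at $z_h$, would violate $h$. Call it *good for $h$* otherwise. By Lemma 6(a), in every solution of $\Sigma_\mu$ some home cell $z_h$ is occupied by a token that is bad for $h$.

(a) Let $\mathcal K$ be a $\rho$-relaxation of size $s$. Given $Y$, modify $\Sigma_\mu$ as follows: whenever $\tau$ is bad for $h$, delete $2i$ from the list of $u_\tau$, where $i$ is the row of $z_h$. The new system has no solution. By Lemma 5(b), its costs $c^Y$ satisfy $\mathrm{OPT}(c^Y)>\Gamma$.

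Let $J_Y\le n^2$ be twice the number of nonzero entries of $c^Y$. Since $\Gamma/\rho\ge n^2+1$, the function

$$
\ell_Y(\theta)=(c^Y)^\top\theta-J_Y-1
$$

is non-negative on $\mathcal K+\mathbb R_+^E$. This set has size at most $s+|E|$.

We next define a point $\hat\theta^X\ge\theta(x^X)$ that does not depend on $Y$.

- If $c^\mu_{uv}>0$, put $\hat\theta^X_{uv}=2/c^\mu_{uv}$.
- Suppose that $\{u,v\}=\{u_\tau,f_{2i}\}$, where $\tau$ is a token of $\mathcal G_0(z_h)$ and $i$ is the row of $z_h$. This pair has $c^\mu_{uv}=0$ and determines $(\tau,h)$. Put
$$
\hat\theta^X_{uv}=w_uw_ve^{-15\Lambda/16}\big(2+2e^\Lambda\,\mathbf 1[\tau\text{ occupies }z_h]\big).
$$
- For all other pairs, put $\hat\theta^X_{uv}=\theta_{uv}(x^X)$.

The inequality $\hat\theta^X\ge\theta(x^X)$ follows from (6) and Lemma 5(a). In the second case, we use that $d(u,v)\ge15/16$ unless $\tau$ occupies $z_h$. Thus $\hat\theta^X\in\mathcal K+\mathbb R_+^E$, and substitution gives

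$$
\ell_Y(\hat\theta^X)=2e^\Lambda\operatorname{viol}(X,Y)-1.
$$

With $\eta=e^{-\Lambda}/2$, Lemma 2 yields $\operatorname{rk}_{\rm psd}N^\mu_\eta\le s+n^2$. We sum over the profiles and apply (10) and Proposition 4:

$$
s+n^2\ge\tfrac12e^{-\Lambda}\,2^{\gamma bM-51M}.
$$

By (5), the right-hand side is $2^{\Omega(n\log T)-O(n)}$. This proves (a) when $T_0$ is large enough.

(b) Let $g$ be a $\rho$-convexification of $\phi_{c^\mu}$ of minimum size $s_\mu$. Given $Y$, define the affine functions

$$
\nu_h(x)=1-\sum_{\tau\text{ good for }h}x_{o_hu_\tau}.
$$

We claim that every tour satisfies

$$
\phi_{c^\mu}(x)\ge\frac\Gamma{M+1}\Big(1-\sum_h\nu_h(x)\Big). \tag{11}
$$

If $\phi_{c^\mu}(x)>\Gamma$, this follows from $\nu_h(x)\ge-1$.

Otherwise, take the solution given by Lemma 5(b). If a token of $\mathcal G_0(z_h)$ has its row item adjacent to $o_h$, then it occupies $z_h$. There is at most one such token, so $\nu_h(x)\ge0$. Moreover, $\nu_h(x)=1$ if $z_h$ is occupied by a bad token, and this happens for some $h$. The right-hand side of (11) is then non-positive, which proves the claim.

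An affine minorant of $\phi_{c^\mu}$ is also a minorant of $\check\phi_{c^\mu}\le\rho g$. Hence

$$
\ell_Y(x,\zeta)=\frac{\rho(M+1)}\Gamma\,\zeta-1+\sum_h\nu_h(x)
$$

is non-negative on the epigraph of $g$.

Put $\zeta_0=\Gamma/(2\rho(M+1))\ge n^2$. Every point $(x^X,\zeta_0)$ belongs to the epigraph. In $x^X$, the item $o_h$ is adjacent to the row item of the layer-0 token at $z_h$. By the preceding argument, it is adjacent to no other row item of that group. Therefore

$$
\ell_Y(x^X,\zeta_0)=\operatorname{viol}(X,Y)-\tfrac12.
$$

Lemma 2 gives $\operatorname{rk}_{\rm psd}N^\mu_{1/2}\le s_\mu+1$. By (10) and Proposition 4, some profile satisfies $s_\mu+1\ge2^{\gamma bM-51M-1}$. By (5), its cost vector $c^\mu$ proves (b). □

### 5.2 A matching upper bound

**Theorem 8.** *For independent customers and every $\rho>1$, there is an LP $\rho$-relaxation of size $n^{O(1)}(2+4L/\ln\rho)^n$. Every $\phi_c$ with $c\ge0$ has an LP $\rho$-convexification of that size. For $\rho=1$, size $n!+n^2$ suffices.*

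*Proof.* Write tours as sequences $\pi$ that begin with a fixed customer, whose arc starts at position $0$. Suppose that we have vectors $\underline\theta(\pi)$ with $\theta(\pi)/\rho\le\underline\theta(\pi)\le\theta(\pi)$, and put

$$
P=\operatorname{conv}\{(x(\pi),\underline\theta(\pi))\}.
$$

Then $\operatorname{proj}_\theta P+\mathbb R_+^E$ is a $\rho$-relaxation, and $g(x)=\min\{c^\top\theta:(x,\theta)\in P\}$ is a $\rho$-convexification. For $\rho=1$, describe $P$ by one convex multiplier per sequence.

For $\rho>1$, divide the circle of circumference $L$ into $\lceil2L/\ln\rho\rceil$ equal intervals. Put two sequences in the same class if each customer's midpoint lies in the same interval in both. Within a class, each distance varies by at most $\ln\rho$. By (2), each ETC varies by a factor of at most $\rho$. We take $\underline\theta$ to be the coordinatewise minimum over the class.

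The set of visited customers determines where the next customer's arc starts. So the sequences of one class are the paths in a subnetwork of the Held–Karp network, whose states are the visited set and the last customer. Join these acyclic networks in parallel, one for each class. Then $P$ is a linear image of the unit-flow polytope, which has $O(n^22^n)\lceil2L/\ln\rho\rceil^n$ inequalities. □

**Corollary 9.** *Let independent presence probabilities lie in a fixed closed subinterval of $(0,1)$. There is $\beta>0$ such that, for large $n$ and $1\le\rho\le2^{\beta n}$, the minimum size of a $\rho$-relaxation is*

$$
\big(n/\ln(n\rho)\big)^{\Theta(n)}.
$$

*The same is true of $\rho$-convexifications in the worst case over $c\ge0$.*

*Proof.* Here $L=\Theta(n)$, so Theorem 7 applies when $\beta$ is small. For $\rho\ge n$, use the first bound of Theorem 8. For $\rho<n$, use the bound $n!+n^2$. □

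For these distributions, every cost-independent relaxation of size $2^{O(n)}$ has gap $2^{\Omega(n)}$ on some non-negative costs. This applies to the enhanced ETC formulation of Wang et al. (2026). It still applies after adding an exact extended formulation of the TSP polytope and any $2^{O(n)}$ further cost-independent inequalities.

There is also a consequence outside routing. When all $p_v=1/2$, the ETC of a pair depends only on the two positions in the tour. So $\operatorname{conv}\theta(\mathcal T)$ is a linear image of the quadratic assignment polytope. The linear and semidefinite extension complexities of that polytope are therefore both $n^{\Theta(n)}$.

### 5.3 Metric costs

**Theorem 10.** *Let the customers be independent, with $0<p_v\le1-n^{-2}$, and let $p=\min_vp_v$.*

*(a) Suppose that $T=L/\ln(2n)\ge T_0$, and put $\varepsilon_0=p^2e^{-L/2}/(2n)$. For some $c\in[1,2]^E$, every $(1+\varepsilon_0)$-convexification of $\phi_c$ has size at least $T^{\alpha n}$. The same bound holds for relaxations that are only required to have gap $1+\varepsilon_0$ on costs in $[1,2]^E$.*

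*(b) Let $0<\varepsilon\le1$ and $\ell=\lceil p^{-1}\ln(n/(\varepsilon p^2))\rceil$. For metric costs, LP relaxations and convexifications with factor $1+\varepsilon$ exist with size $2^nn^{O(\ell)}$.*

*Proof.* (a) The sum $Z=\sum_{uv}\theta_{uv}(x)\le n$ is the expected number of traversed edges, so it does not depend on $x$.

Scale any nonzero $c\ge0$ to have maximum entry $1$, and put $c'=c+\mathbf 1$. Then $\check\phi_{c'}=\check\phi_c+Z\le2n$. By (1) and the arithmetic–geometric mean inequality, every ETC is at least $2p^2e^{-L/2}$. Hence $\check\phi_c\ge4n\varepsilon_0$.

If $g'$ is a $(1+\varepsilon_0)$-convexification of $\phi_{c'}$, then

$$
\check\phi_c\ \ge\ g'-Z\ \ge\ \check\phi_c-2n\varepsilon_0\ \ge\ \check\phi_c/2.
$$

Now apply Theorem 7(b) with $\rho=2$. For a relaxation, first add the equation $\sum_{uv}\theta_{uv}=Z$. The same calculation shows that the result is a $2$-relaxation, so Theorem 7(a) applies.

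(b) If $2\ell>n$, use the exact formulation of Theorem 8. Otherwise, let $\underline\theta$ count only those traversals that skip fewer than $\ell$ customers. The omitted expected cost is at most $n(1-p)^\ell c_{\max}\le\varepsilon p^2c_{\max}$.

With probability at least $p^2$, both ends of a most expensive edge are present. The triangle inequality therefore gives $\phi_c\ge2p^2c_{\max}$. Thus

$$
c^\top\underline\theta\ge(1-\varepsilon/2)\phi_c\ge\phi_c/(1+\varepsilon).
$$

Together with $\underline\theta\le\theta$, this is all that the construction in Theorem 8 needs for the cost vector $c$.

Extend the Held–Karp states to record the first $\ell$ and the last $\ell$ customers. Then $(x,\underline\theta)$ is additive along paths, with the traversals that wrap around the tour charged to the final arc. The resulting network has $2^nn^{2\ell+O(1)}$ arcs. □

Costs in $[1,2]$ satisfy the triangle inequality. For probabilities in a fixed closed subinterval of $(0,1)$, part (a) thus gives size $n^{\Omega(n)}$ for metric instances at accuracy $2^{-O(n)}$. This includes the exact convex envelope. Part (b) shows that the accuracy cannot be weakened to $2^{-o(n)}$.

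## 6 Conclusion and future work

In the range of Corollary 9, we have determined the size needed to convexify the PTSP recourse function, up to a constant in the exponent. For general non-negative costs, enumerating approximate customer positions is optimal in this sense. Auxiliary variables, semidefinite constraints, and knowledge of the instance do not improve on it. For metric costs, moderate accuracy is much cheaper. The upper bound there improves as presence probabilities grow, which agrees in direction with the experiments of Wang et al. (2026).

The bounds are asymptotic, and we have not optimized their constants. They concern formulation size and do not bound the running time of arbitrary algorithms. The lower bounds do not cover an always-present depot, planar Euclidean costs, or a prescribed correlated distribution such as a Clayton copula. These cases, and lower bounds for adaptively chosen branch-and-cut trees, are left for future work.

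## References

Aurora P, Tiwary HR (2020) On the complexity of some facet-defining inequalities of the QAP-polytope. arXiv:2010.06401.

Bollobás B (1988) The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9:241–244.

Briët J, Dadush D, Pokutta S (2015) On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming* 153:179–199.

Cygan M, Fomin FV, Golovnev A, Kulikov AS, Mihajlin I, Pachocki J, Socała A (2017) Tight lower bounds on graph embedding problems. *Journal of the ACM* 64(3).

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence* (2026). arXiv:2612.35578.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2).

Göös M, Jain R, Watson T (2018) Extension complexity of independent set polytopes. *SIAM Journal on Computing* 47:241–269.

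Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38:248–264.

Grigoriev D (2001) Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* 259:613–622.

Held M, Karp RM (1962) A dynamic programming approach to sequencing problems. *Journal of the SIAM* 10:196–210.

Jaillet P (1985) *Probabilistic Traveling Salesman Problems*. Ph.D. thesis, MIT.

Jaillet P (1988) A priori solution of a traveling salesman problem in which a random subset of the customers are visited. *Operations Research* 36:929–936.

Kothari PK, Lin AD (2026) Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Laporte G, Louveaux FV, Mercure H (1994) A priori optimization of the probabilistic traveling salesman problem. *Operations Research* 42:543–549.

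Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC*, 567–576.

Rothvoss T (2017) The matching polytope has exponential extension complexity. *Journal of the ACM* 64(6).

Socała A (2016) Tight lower bound for the channel assignment problem. *ACM Transactions on Algorithms* 12(4).

Wang YR, Chen WK, Ljubić I (2026) An exact algorithm for the probabilistic TSP via a new tractable convex representation of recourse. Preprint.

Wissink P (2023) The traveling salesman problem with stochastic and correlated customers. *Transportation Science* 57:1321–1339.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43:441–466.
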